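\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\VOS}{\mathrm{VOS}}

\title{An Elementary Proof of Solicitation-Assortment Substitutability\\ in Agentic Purchasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shopping agent that is unsure what a customer wants can ask more questions or display more products. Cao and Hu (2026) compare the two options in a Gaussian model with $d$ product features. The best $m$ questions follow a rank-capped water-filling rule and leave a loss of order $1/m$, while the best $k$ products leave a loss of order $k^{-2/d}$. We give a short, self-contained proof of this result, with the same constants and thresholds, for every prior covariance and against every adaptive policy. The optimality of water-filling, a nonconvex problem usually treated by eigenvalue inequalities and majorization, follows from completing one scalar square. The lower bounds on questions and on products follow from one application of Jensen's inequality and the inequality of arithmetic and geometric means. Plane rotations and an explicit grid supply the matching constructions. The same argument determines the optimal loss up to an absolute constant, jointly in $m$, $k$ and $d$, once $m$ passes the water-filling threshold.
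\end{abstract}

\section{Introduction}

Conversational shopping agents can interview a customer before they recommend anything. Their designers must therefore decide how much uncertainty to remove by asking and how much to cover by offering alternatives. \citet{CaoHu} formalize this decision in their \emph{solicit-then-suggest} model. Their main result is that the two instruments are substitutes with very different costs. A loss of $\varepsilon$ takes on the order of $1/\varepsilon$ questions, but on the order of $\varepsilon^{-d/2}$ products.

The result has two mathematical parts, and the standard treatment of each draws on a separate theory. Choosing questions is a matrix design problem. It is nonconvex, because $m$ questions can explore at most $m$ directions, and it is solved with Weyl's inequalities, majorization and the Schur-Horn theorem. Choosing products is a quantization problem, whose rate comes from entropy inequalities and high-resolution quantization theory. We show that the result needs neither theory.

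{\bf Model.}
The customer's ideal product is a Gaussian vector in $\R^d$. The agent observes it with noise along $m$ unit directions, which it may choose adaptively, and then offers $k$ products. The loss is half the expected squared distance from the ideal product to the nearest offer.

{\bf Results.}
Proposition~\ref{prop:main} contains the substitutability theorem of \citet[Proposition~7]{CaoHu} and their uncertainty decomposition identity. We also prove the two results behind the theorem: the breadth rate (their Proposition~4, our Proposition~\ref{prop:breadth}) and the optimality of rank-capped water-filling for every $m$ (their Proposition~5, our Proposition~\ref{prop:wf}). The complete proofs are in the Appendix. They use the spectral theorem, Jensen's inequality and calculus, and they invoke none of the results cited below.

The main new step is the use of the scalar inequality
\begin{equation}\label{eq:scalar}
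\frac{g}{1+g}\;\le\; s^2g+(1-s)^2\,\mathbf{1}\{g>0\}\qquad (g\ge0,\ s\in\R).
\end{equation}
The left side is the fraction of variance removed at signal-to-noise ratio $g$. The right side has one term proportional to the precision spent, and one fixed term that appears only if the direction is explored at all. The trace of the information matrix controls the first term and its rank controls the second. Summing over coordinates gives exactly the water-filling value, whether or not the rank cap binds.

\section{Literature Review}

Three lines of research bear on our proof: agentic purchasing, spectral design, and quantization.

{\bf Agentic purchasing.}
The model and the theorem are due to \citet{CaoHu}. They defer their proofs to an online appendix, which is not included in the version available to us. We therefore compare our argument with the shortest proofs we know of its components, including two that appeared after their paper.

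{\bf Spectral design and frame completion.}
Adding unit rank-one terms to a given matrix so as to minimize the trace of its inverse is a frame completion problem. \citet{MRS} solve it by majorization, and \citet{FMP} treat arbitrary prescribed norms through a generalized Schur-Horn theorem. Under a total energy constraint, water-filling is also standard in signal processing, where it is derived from Schur-concavity or from Karush-Kuhn-Tucker conditions \citep[e.g.,][]{Renna,Xing}. The closest work is \citet{KMSX}. They use Weyl's inequalities to pass to a program over eigenvalues with a separate cap on each one. They solve this program by repeated exchanges and Schur-convexity, and they convert the solution into a design with a constructive Schur-Horn theorem. Their result covers all symmetric convex criteria. For the trace criterion, \eqref{eq:scalar} makes the eigenvalue program, the exchanges and Schur-convexity unnecessary. We never have to locate the eigenvalues of a competing posterior.

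We have not seen this proof of water-filling elsewhere, but its ingredients have precedents. Inequality~\eqref{eq:scalar} has the form of a perspective cut \citep{FG}, and \citet{BCP} develop matrix perspectives in which a projection represents rank. Our bound on a weighted sum of the diagonal of a projection is the usual proof of the maximum principle of \citet{Fan}. Lemma~\ref{lem:unit} is due to \citet{Fillmore}, and we prove it with the rotations of \citet{BM} and \citet{ChanLi}.

{\bf Quantization and list estimation.}
The lower bound in Proposition~\ref{prop:breadth} is the Gaussian case of the bound of \citet{Shannon}. \citet{Merhav} applies that bound to lists of $k$ estimates. His proof splits the entropy over Voronoi cells, applies the maximum entropy inequality in each cell, recombines the cells by Jensen's inequality, and bounds the entropy of the cell index. With Stam's inequality he then obtains a list Van Trees bound, whose Gaussian case is our joint lower bound~\eqref{eq:joint} in expectation. We apply Jensen's inequality once, to a single integral, and need no partition. This is the Gibbs variational argument, used for quantization converses by, for example, \citet{KV}. The upper rate is usually quoted from Zador's theorem or Pierce's lemma \citep[see][]{GL}. We obtain it from a companded grid, an idea that goes back to \citet{Bennett}. Rounding toward zero on an arctangent grid avoids a separate estimate for the tails.

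\section{Model}

We use the model of \citet{CaoHu}.

{\bf Customer preferences.}
The ideal product is $\theta\sim\cN(\mu_0,\Sigma_0)$ in $\R^d$, with $\Sigma_0\succ0$. Product $x$ gives utility $-\frac12\|x-\theta\|^2$. We work in an orthonormal eigenbasis of the prior, so that
\[
\Sigma_0=\diag(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\ge\dots\ge\lambda_d>0 .
\]

{\bf Solicitation.}
In round $t=1,\dots,m$, the agent picks a unit vector $y_t$ based on the history $\cH_{t-1}$ and observes $z_t=\theta^\top y_t+\epsilon_t$. The errors $\epsilon_t\sim\cN(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $\theta$.

{\bf Assortment and value.}
The agent then offers $k$ products, and the customer takes the nearest. The optimal conditional value is
\[
V_k^*=V_k^*(\cH_m)=-\frac12\inf_{x_1,\dots,x_k\in\R^d}\E\Big[\min_j\|\theta-x_j\|^2\,\Big|\,\cH_m\Big].
\]
An extra product never hurts, so $V_k^*$ is nondecreasing in $k$, and we write $V_\infty^*$ for its limit. The value of solicitation is the sum of the per-round gains, $\VOS(m)=V_1^*(\cH_m)-V_1^*(\cH_0)$.

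\section{Analysis}

Define the total precision, the water-filling threshold and the $k$-point distortion by
\begin{gather*}
T_m=\tr(\Sigma_0^{-1})+\frac m{\sigma^2},\qquad
\bar m=\sigma^2\Big(\frac d{\lambda_d}-\tr(\Sigma_0^{-1})\Big)\ge0,\\
D_k(\Sigma)=\inf_{x_1,\dots,x_k}\E_{\xi\sim\cN(0,\Sigma)}\Big[\min_j\|\xi-x_j\|^2\Big].
\end{gather*}
We first record the standard Gaussian update.

\begin{lemma}[{\sc Posterior Precision}]\label{lem:post}
Under any policy, the posterior given $\cH_m$ is Gaussian, and its covariance satisfies
\[
\Sigma_m^{-1}=\Sigma_0^{-1}+W,\qquad W=\sigma^{-2}\sum_{t=1}^m y_ty_t^\top .
\]
Consequently, $\tr(\Sigma_m^{-1})=T_m$, $V_k^*=-\frac12D_k(\Sigma_m)$ and $V_1^*=-\frac12\tr(\Sigma_m)$.
\end{lemma}

The values depend only on the directions actually queried. A bound that holds for all sequences of unit vectors thus holds along every history of every adaptive policy.

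\subsection{Optimal Assortment}

We start with the last stage, where the posterior is fixed.

\begin{proposition}[{\sc Rate of Assortment Breadth}]\label{prop:breadth}
For every $d\times d$ matrix $\Sigma\succ0$ and every $k\ge1$,
\[
d\,(\det\Sigma)^{1/d}\,k^{-2/d}\;\le\;D_k(\Sigma)\;\le\;24\pi^2\tr(\Sigma)\,k^{-2/d}.
\]
\end{proposition}

For the lower bound, we place a Gaussian kernel at each product and observe that their maximum has at most $k$ times the mass of one kernel. For the upper bound, we round each coordinate to one of $\lfloor k^{1/d}\rfloor$ values. When $\Sigma$ is a multiple of the identity, the two bounds differ only by the factor $24\pi^2$.

\subsection{Optimal Solicitation Policy}

With one product, the agent minimizes $\tr(\Sigma_m)$. Any $m$ questions give a positive semidefinite matrix $\sigma^2W$ of trace $m$ and rank at most $m$. There is no other restriction.

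\begin{lemma}[{\sc Unit Queries}]\label{lem:unit}
Every positive semidefinite matrix of trace $m$ and rank at most $m$ equals $\sum_{t=1}^m y_ty_t^\top$ for some unit vectors $y_1,\dots,y_m$.
\end{lemma}

For $m\ge1$, put $n=\min\{m,d\}$ and define the water level $\lambda^\star\in(0,\lambda_1)$ by
\begin{equation}\label{eq:level}
\sum_{i=1}^n\Big(\frac1{\lambda^\star}-\frac1{\lambda_i}\Big)^+=\frac m{\sigma^2}.
\end{equation}
On this interval the left side decreases continuously and strictly from $\infty$ to $0$, so there is exactly one solution. Let $r$ be the number of indices $i\le n$ with $\lambda_i>\lambda^\star$. Then
\[
\frac r{\lambda^\star}=\sum_{i=1}^r\frac1{\lambda_i}+\frac m{\sigma^2},\qquad
\lambda^\star<\lambda_r,\qquad
\lambda^\star\ge\lambda_{r+1}\ \text{ if } r<n,
\]
which are the conditions by which \citet{CaoHu} define rank-capped water-filling.

\begin{proposition}[{\sc Optimality of Rank-Capped Water-Filling}]\label{prop:wf}
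Let $m\ge1$ and $\Sigma^\star=\diag(\lambda^\star,\dots,\lambda^\star,\lambda_{r+1},\dots,\lambda_d)$.
\begin{enumerate}
\item[(i)] \textbf{Feasibility.} Some fixed sequence of $m$ unit queries, with $W$ diagonal, gives $\Sigma_m=\Sigma^\star$. We call it the water-filling policy.
\item[(ii)] \textbf{Optimality.} Every policy satisfies $\tr(\Sigma_m)\ge\tr(\Sigma^\star)$ along every history.
\end{enumerate}
\end{proposition}

Part~(ii) has an accounting interpretation. By \eqref{eq:scalar}, each unit of precision earns at most $(\lambda^\star)^2$ in variance reduction, and coordinate $i$ offers a further one-time surplus of at most
\begin{equation}\label{eq:surplus}
h_i=\lambda_i\big((1-\lambda^\star/\lambda_i)^+\big)^2,\qquad h_1\ge\dots\ge h_d\ge0 .
\end{equation}
A policy collects a fraction of each surplus, and the fractions sum to at most $n$. Water-filling earns the full rate on all its precision and collects the $n$ largest surpluses.

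\begin{example}[{\sc A Binding Rank Cap}]
Let $\Sigma_0=\diag(2,1,1)$, $\sigma=1$ and $m=2$. Then $\lambda^\star=4/7$ and $(h_1,h_2,h_3)=(50,9,9)/49$. No two questions can remove more variance than $2(\lambda^\star)^2+h_1+h_2=13/7$. The questions $(\sqrt{5/8},\pm\sqrt{3/8},0)$ give $\Sigma_2=\diag(4/7,4/7,1)$ and remove exactly this amount. \qed
\end{example}

\subsection{Solicitation and Assortment Interplay}

We can now state the main result.

\begin{proposition}[{\sc Substitutability of Questions and Products}]\label{prop:main}
The following statements hold for every $\Sigma_0\succ0$.
\begin{enumerate}
\item[(i)] \textbf{Decomposition.} Along every history of every policy, $V_\infty^*=0$, $V_\infty^*-V_k^*=O(k^{-2/d})$, and
\[
\VOS(m)+(V_\infty^*-V_1^*)=\tfrac12\tr(\Sigma_0).
\]
\item[(ii)] \textbf{Joint rate.} Along every history of every policy, for all $m\ge0$ and $k\ge1$,
\begin{equation}\label{eq:joint}
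V_\infty^*-V_k^*\;\ge\;\frac{d^2}{2\big(\tr(\Sigma_0^{-1})+m/\sigma^2\big)}\;k^{-2/d}.
\end{equation}
If $m\ge\max\{d,\bar m\}$, the water-filling policy attains this bound exactly for $k=1$, and within a factor of $24\pi^2$ for every $k$.
\item[(iii)] \textbf{Questions needed.} For $\varepsilon>0$, a policy can reach $V_\infty^*-V_1^*\le\varepsilon$ only if
\[
m\;\ge\;m_\varepsilon:=\sigma^2\Big(\frac{d^2}{2\varepsilon}-\tr(\Sigma_0^{-1})\Big)^+ .
\]
Water-filling reaches it whenever $m\ge\max\{d,\bar m,m_\varepsilon\}$. For fixed $\Sigma_0$ and all sufficiently small $\varepsilon$, the least number of questions is therefore $\lceil m_\varepsilon\rceil=\Theta(d^2\sigma^2/\varepsilon)$.
\item[(iv)] \textbf{Products needed.} When $m=0$, the inequality $V_\infty^*-V_k^*\le\varepsilon$ can hold only if
\[
k\;\ge\;\Big(\frac{d(\det\Sigma_0)^{1/d}}{2\varepsilon}\Big)^{d/2}.
\]
It holds whenever $k\ge(12\pi^2\tr(\Sigma_0)/\varepsilon)^{d/2}$. For fixed $\Sigma_0$, the least number of products is therefore $\Theta(\varepsilon^{-d/2})$ as $\varepsilon\downarrow0$.
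\end{enumerate}
\end{proposition}

The case $k=1$ of part~(ii) is Proposition~7(i) of \citet{CaoHu}, and parts~(iii) and~(iv) contain their Proposition~7(ii). The proof uses only the feasibility half of Proposition~\ref{prop:wf}, because past the threshold \eqref{eq:joint} itself shows that water-filling is optimal for one product. The optimality half covers the smaller budgets, where \eqref{eq:joint} need not be attainable.

Part~(ii) also bounds the cost of using the single-product policy with $k$ products. For $m\ge\max\{d,\bar m\}$, Proposition~6 of \citet{CaoHu} bounds the ratio to the optimal loss by $k^{2/d}$. Part~(ii) shows that this ratio stays below an absolute constant, however large $k$ is.

\section{Beyond Gaussian Priors}

\citet[Proposition~8]{CaoHu} extend the decomposition to other priors. The standard argument for this is already short, and we include it only for completeness. Let the prior have finite second moments, with mean $\mu_0$ and covariance $\Sigma_0\succ0$. Put $\hat\theta_m=\E[\theta\mid\cH_m]$ and, in this section, $\VOS(m)=\E[V_1^*(\cH_m)]-V_1^*(\cH_0)$.

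\begin{proposition}[{\sc General Priors}]\label{prop:general}
Under these assumptions:
\begin{enumerate}
\item[(i)] \textbf{Decomposition.} Under any policy, $\VOS(m)=\frac12\tr\Cov(\hat\theta_m)$ is nondecreasing in $m$, and
\[
0\le\E[V_k^*-V_1^*]\le\tfrac12\E[\tr\Cov(\theta\mid\cH_m)]=\tfrac12\tr(\Sigma_0)-\VOS(m).
\]
\item[(ii)] \textbf{Gaussian benchmark.} For a fixed query sequence, $\E[\tr\Cov(\theta\mid\cH_m)]\le\tr\big((\Sigma_0^{-1}+W)^{-1}\big)$.
\end{enumerate}
\end{proposition}

Water-filling is a fixed sequence. Its expected loss is thus at most $d^2/(2T_m)$ under every such prior, once $m\ge\max\{d,\bar m\}$.

\section{Conclusion}

The substitutability theorem of Cao and Hu, together with the optimal policy behind it, follows from a completed square, Jensen's inequality and two elementary constructions. Two matters lie outside this argument.

First, for $k\ge2$ we determine the optimal loss only past the threshold and only up to a constant, which we have not tried to optimize. The exactly optimal questions can differ from water-filling, as Cao and Hu show for two products.

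Second, Lemma~\ref{lem:unit} requires every unit direction to be an admissible question. If the agent must choose from a fixed menu, all our lower bounds remain valid, but they may no longer be attained.

\appendix
\section*{Appendix. Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Each query depends only on the past, so the posterior density is proportional to
\[
\exp\Big(-\frac12(\theta-\mu_0)^\top\Sigma_0^{-1}(\theta-\mu_0)-\frac1{2\sigma^2}\sum_{t=1}^m(z_t-\theta^\top y_t)^2\Big).
\]
This is Gaussian with precision $\Sigma_0^{-1}+W$, and $\tr W=m/\sigma^2$. Translating the products by the posterior mean gives $V_k^*=-\frac12D_k(\Sigma_m)$. Finally, $\E\|\xi-x\|^2=\tr\Sigma+\|x\|^2$ for $\xi\sim\cN(0,\Sigma)$, so $D_1(\Sigma)=\tr\Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:breadth}]
\emph{Lower bound.} Let $\xi\sim\cN(0,\Sigma)$ have density $f$. Given $x_1,\dots,x_k$, put $\rho(x)=\min_j\|x-x_j\|^2$ and $v=\E[\rho(\xi)]/d\in(0,\infty)$. Since $e^{-\rho(x)/(2v)}\le\sum_je^{-\|x-x_j\|^2/(2v)}$,
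\begin{align*}
k(2\pi v)^{d/2}&\ge\int e^{-\rho(x)/(2v)}\,dx=\E\bigg[\frac{e^{-\rho(\xi)/(2v)}}{f(\xi)}\bigg]\\
&=(2\pi)^{d/2}(\det\Sigma)^{1/2}\;\E\exp\Big(\frac{\xi^\top\Sigma^{-1}\xi}2-\frac{\rho(\xi)}{2v}\Big).
\end{align*}
The last exponent has mean $d/2-d/2=0$, so the last expectation is at least $1$ by Jensen's inequality. Hence $v\ge(\det\Sigma)^{1/d}k^{-2/d}$.

\emph{Upper bound.} Let $N=\lfloor k^{1/d}\rfloor\ge k^{1/d}/2$. Split $\R$ into $N$ intervals whose images under $\arctan$ have length $\pi/N$. Let $q(x)$ be the point nearest to $0$ in the closure of the interval containing $x$. Then $q(x)$ lies between $0$ and $x$, where $\arctan$ has slope at least $1/(1+x^2)$. Therefore
\[
|x-q(x)|\le\pi(1+x^2)/N .
\]
For standard normal $Z$ we have $\E[(1+Z^2)^2]=6$, so $\E[(Z-q(Z))^2]\le6\pi^2/N^2$. In an eigenbasis of $\Sigma$, write $\xi=(\tau_iZ_i)_{i\le d}$ with $Z_i$ standard normal and $\sum_i\tau_i^2=\tr\Sigma$. The vector $(\tau_iq(Z_i))_{i\le d}$ takes at most $N^d\le k$ values. Its mean squared distance from $\xi$ is at most $6\pi^2\tr(\Sigma)/N^2\le24\pi^2\tr(\Sigma)k^{-2/d}$.
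\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unit}]
By the spectral theorem, the matrix equals $\sum_{t=1}^my_ty_t^\top$ for some vectors, possibly zero, whose squared lengths sum to $m$. If they are not all unit vectors, two of them, $a$ and $b$, satisfy $\|a\|>1>\|b\|$. Replacing this pair by
\[
a\cos\varphi+b\sin\varphi,\qquad -a\sin\varphi+b\cos\varphi
\]
preserves $aa^\top+bb^\top$. As $\varphi$ runs from $0$ to $\pi/2$, the first vector moves from $a$ to $b$, so it has length one at some $\varphi$. This replacement increases the number of unit vectors, and at most $m$ replacements finish the construction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wf}]
(i) The diagonal matrix $\sigma^2\big((\Sigma^\star)^{-1}-\Sigma_0^{-1}\big)$ is positive semidefinite, has rank $r\le m$, and has trace $m$ by \eqref{eq:level}. Apply Lemma~\ref{lem:unit}.

(ii) Fix any $m$ unit queries. Let $G=\Sigma_0^{1/2}W\Sigma_0^{1/2}\succeq0$, so that $\Sigma_m=\Sigma_0^{1/2}(I+G)^{-1}\Sigma_0^{1/2}$. Let $Q$ be the orthogonal projection onto the range of $G$. Then $0\le Q_{ii}\le1$ and $\sum_iQ_{ii}=\operatorname{rank}G\le n$.

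Both sides of \eqref{eq:scalar} vanish at $g=0$. For $g>0$, the right side exceeds the left by $(s(1+g)-1)^2/(1+g)\ge0$. Applying \eqref{eq:scalar} to each eigenvalue of $G$ gives
\[
I-(I+G)^{-1}\;\preceq\;s^2G+(1-s)^2Q\qquad\text{for every } s\in\R .
\]
For each $i$, choose $s=\min\{1,\lambda^\star/\lambda_i\}$, take the $(i,i)$ entry, and multiply by $\lambda_i$. Since $G_{ii}=\lambda_iW_{ii}$ and $0<s\lambda_i\le\lambda^\star$, we get
\[
\lambda_i-(\Sigma_m)_{ii}\;\le\;(\lambda^\star)^2W_{ii}+h_iQ_{ii},
\]
with $h_i$ as in \eqref{eq:surplus}. The $h_i$ are nonnegative and nonincreasing, so
\[
\sum_{i=1}^dh_iQ_{ii}\le nh_n+\sum_{i=1}^d(h_i-h_n)Q_{ii}\le\sum_{i=1}^nh_i=\sum_{i=1}^rh_i .
\]
Summing over $i$ and using $\tr W=m/\sigma^2=\sum_{i\le r}(1/\lambda^\star-1/\lambda_i)$ gives
\[
\tr\Sigma_0-\tr\Sigma_m\le\sum_{i=1}^r\Big[\frac{\lambda^\star(\lambda_i-\lambda^\star)}{\lambda_i}+\frac{(\lambda_i-\lambda^\star)^2}{\lambda_i}\Big]=\sum_{i=1}^r(\lambda_i-\lambda^\star).
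\]
The right side is $\tr\Sigma_0-\tr\Sigma^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) Lemma~\ref{lem:post} and Proposition~\ref{prop:breadth} give $V_\infty^*=0$ and
\begin{equation}\label{eq:sandwich}
\frac d2(\det\Sigma_m)^{1/d}k^{-2/d}\;\le\;V_\infty^*-V_k^*\;\le\;12\pi^2\tr(\Sigma_m)\,k^{-2/d}.
\end{equation}
The identity follows by adding $V_\infty^*-V_1^*=\frac12\tr\Sigma_m$ and $\VOS(m)=\frac12(\tr\Sigma_0-\tr\Sigma_m)$.

(ii) The eigenvalues of $\Sigma_m^{-1}$ sum to $T_m$. By the inequality of arithmetic and geometric means, $(\det\Sigma_m)^{1/d}\ge d/T_m$, and \eqref{eq:sandwich} gives \eqref{eq:joint}.

If $m\ge\max\{d,\bar m\}$, then $n=d$ and $d/T_m\le\lambda_d$. Thus $\lambda^\star=d/T_m$ solves \eqref{eq:level}, and $\Sigma^\star=(d/T_m)I$. By Proposition~\ref{prop:wf}(i), water-filling has $\tr\Sigma_m=d^2/T_m$. This is equality in \eqref{eq:joint} for $k=1$, and the right side of \eqref{eq:sandwich} gives the factor $24\pi^2$ for all $k$.

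(iii) For $m\ge0$, the inequality $d^2/(2T_m)\le\varepsilon$ is equivalent to $m\ge m_\varepsilon$. Both necessity and sufficiency now follow from part~(ii) with $k=1$. For small $\varepsilon$ we have $m_\varepsilon\ge\max\{d,\bar m\}$, so the two conditions coincide.

(iv) Set $m=0$ in \eqref{eq:sandwich}, compare each bound with $\varepsilon$, and solve for $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
(i) The conditional mean minimizes mean squared error, so $V_1^*=-\frac12\tr\Cov(\theta\mid\cH_m)$. The law of total covariance, $\Sigma_0=\E[\Cov(\theta\mid\cH_m)]+\Cov(\hat\theta_m)$, gives both equalities, and $V_1^*\le V_k^*\le0$ gives both inequalities. The recommendation $\hat\theta_m$ is still available after round $m+1$, so $\VOS$ is nondecreasing.

(ii) For fixed queries, the posterior mean computed under $\cN(\mu_0,\Sigma_0)$ is an affine function of the answers. Its mean squared error depends on the prior only through $\mu_0$ and $\Sigma_0$, so it equals $\tr\big((\Sigma_0^{-1}+W)^{-1}\big)$ under the true prior as well. The true posterior mean does at least as well.
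\end{proof}

\end{document}
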